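# Provably Hard Instances for Robust Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goerigk and Maher generate benchmark instances for min-max problems by perturbing the scenarios so that the robust optimal value becomes as large as possible. The evidence that this measures hardness has so far been experimental.

In this paper we give it a rigorous basis. We prove that in every branch-and-bound tree with $S$ leaves on $n$ binary variables, every fractional point is within $\ell_1$-distance $\operatorname{polylog}(Sn)$ of some leaf. The tree may use arbitrary integer disjunctions, and a cardinality constraint may be imposed. Hence branch-and-cut improves the LP bound of a min-max Selection instance by at most $\operatorname{polylog}(Sn)$ times the largest cost, so a large additive integrality gap alone forces exponentially large trees. We deduce lower bounds of $2^{n^{\Omega(1)}}$ for every optimal output of the generator from a balanced starting instance, for uniformly sampled instances, and for an explicit family.

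## 1 Introduction

The subject of this paper is the min-max problem
$$\mathrm{OPT}=\min_{x\in\mathcal X}\ \max_{i\in[N]}c^ix$$
with scenarios $c^1,\dots,c^N\in[0,C]^n$, where $[N]=\{1,\dots,N\}$. The feasible set is either $\mathcal X=\{0,1\}^n$ or that of the Selection problem, $\mathcal X=\{x\in\{0,1\}^n:\sum_kx_k=p\}$.

To obtain difficult instances, Goerigk and Maher [1] modify given scenarios within a budget, keeping the sum of each scenario fixed, so that OPT is maximized. They call this model MRO and report solution times that grow by factors of several hundred. The approach was extended to other robust criteria in [2]. The authors of [1] deliberately avoid targeting one solver, and they treat the optimal value as a hypothetical measure of hardness to be tested by computation. This leaves a basic question open: can the optimal value alone guarantee that an instance is hard, however cleverly a solver branches and cuts?

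The standard model for such solvers is branch-and-bound with general disjunctions, also called Stabbing Planes [3]. Exponential lower bounds are known for polytopes with exponentially many essential constraints [4, 5]. For compact formulations, interpolation gives lower bounds for cutting planes [6, 7], for disjunctions with bounded coefficients [8], and for arbitrary disjunctions [9]. The last result, due to Gläser and Pfetsch, is the closest to ours. It applies to clique-coloring systems and to random CNFs of logarithmic width. All of these arguments use the structure of the instance. Integrality gaps have been related to the *rank* of cuts [10], and *small* gaps give small trees for random integer programs [11]. We are not aware of an earlier result that derives an exponential size bound from the gap alone.

We prove such a result for every instance. It uses no interpolation and no bound on the coefficients of the disjunctions. The resulting lower bound is an increasing function of the objective of MRO.

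Section 2 states the results, and Section 3 proves the main theorem. Section 4 applies it to three instance generators. Section 5 discusses limitations and open problems.

## 2 The Robust Objective Value as a Measure of Hardness

Let $P=\operatorname{conv}\mathcal X$ and $\mathrm{LP}=\min_{x\in P}\max_ic^ix$. The *gap* of an instance is $\mathrm{OPT}-\mathrm{LP}$.

A *tree* is a rooted binary tree in which each inner node branches on
$$ax\le a_0\quad\text{or}\quad ax\ge a_0+1,\qquad a\in\mathbb Z^n,\ a_0\in\mathbb Z .$$
For a node $v$, let $Q_v$ be the polyhedron defined by the inequalities on the path to $v$. The tree *proves the bound* $\tau$ if $\max_ic^ix\ge\tau$ on $P\cap Q_v$ for every leaf $v$.

This model includes branch-and-cut with split cuts, such as Chvátal–Gomory, mixed-integer rounding and lift-and-project cuts [3]. Indeed, scale the cut to integer coefficients and branch on it. On the violating side, branch on the split that justifies the cut. This adds two leaves.

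**Theorem 1.** *There is an absolute constant $K$ with the following property. For every tree with $S$ leaves and every $x^*\in P$, there are a leaf $v$ and a point $y\in P\cap Q_v$ with*
$$|y-x^*|_1\le K\ln^{560}(2Sn).$$

**Corollary 2.** *For every instance, a tree that proves the bound $\mathrm{LP}+\Delta$, with $\Delta\ge0$, has at least*
$$\frac1{2n}\exp\Big(\big(\Delta/(KC)\big)^{1/560}\Big)$$
*leaves.*

*Proof.* Apply Theorem 1 to an optimal solution $x^*$ of the relaxation, and use $c^iy\le\mathrm{LP}+C|y-x^*|_1$. ∎

The same bound applies to general 0/1 programs. If $Ax\le d$ is feasible in $[0,1]^n$ and $A$ has entries in $[-C,C]$, it holds for every tree refuting $Ax\le d+\Delta\mathbf 1$.

Now consider Selection with starting scenarios $\tilde c^i$ and a budget $b>0$. The model of [1] is
$$\max_{c^i\in\mathcal U_i,\ i\in[N]}\mathrm{OPT}(c^1,\dots,c^N),\tag{MRO}$$
where
$$\mathcal U_i=\Big\{c\in[0,C]^n:\ |c-\tilde c^i|_\infty\le b,\ \sum_kc_k=\sum_k\tilde c^i_k\Big\}.$$
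Because the sums are fixed, the point $(p/n)\mathbf 1$ has the same robust value $\mu=(p/n)\max_i\sum_k\tilde c^i_k$ in all these instances. Each gap is therefore at least $\mathrm{OPT}-\mu$. Once OPT exceeds $\mu$, maximizing it means maximizing a proven lower bound on the size of every tree that solves the instance.

The example in [1], with $n=4$ and $p=2$, illustrates this effect:

| | $c^1$ | $c^2$ | LP | OPT |
|---|---|---|---|---|
| original | $(4,1,9,2)$ | $(4,7,4,4)$ | $8$ | $8$ |
| modified | $(3,2,10,1)$ | $(5,6,3,5)$ | $26/3$ | $10$ |

The exponent in Theorem 1 cannot be smaller than 1. To see this, let $n=2p$ and take the indicator vectors of all $p$-subsets as scenarios. The gap is $p/2$, and complete enumeration closes it with $4^p$ leaves.

## 3 Proof of the Main Theorem

We construct nested convex regions near $x^*$ until one of them lies in a leaf. The proof has four parts:

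- **Rounding** (Section 3.1): a small move makes all nearly determined integer forms take integer values.
- **Gaussian depth** (Section 3.2): many inequalities can be imposed while restricting movement in only a few directions.
- **Deciding a polyhedron** (Section 3.3): one step places the region inside or outside a given node, however deep that node is.
- **Searching the tree** (Section 3.4): logarithmically many steps reach a leaf.

Let $\kappa=\max\{\kappa_0,\lceil\log_2(Sn)\rceil\}$, where the absolute constant $\kappa_0$ is large enough for all estimates below. Set
$$r=\kappa^{10},\qquad\varepsilon=r^{-4},\qquad s=r^{56}.$$
We write $\langle t\rangle$ for the distance from $t$ to $\mathbb Z$, and $|c|_*=\min\{|c|_2,\sqrt s\,|c|_\infty\}$. A subscript $F$ denotes restriction to the coordinates in $F$. Unspecified distances are in the maximum norm. We twice use Auerbach's lemma: a finite-dimensional normed space has a basis of unit vectors in which each coefficient of a vector is at most its norm in absolute value.

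### 3.1 Rounding

A *list* $\mathcal V$ consists of at most $\kappa^6$ vectors in $\mathbb Z^n$ with entries of absolute value at most $2^{\kappa^3}$. Let $V$ be its span. For $F\subseteq[n]$, let $W=W(\mathcal V,F)$ be the smallest subspace of $\mathbb R^F$ that contains $V_F$ and contains every integer vector within distance $\varepsilon$ of itself.

If $\mathcal V'\supseteq\mathcal V$ and $F'\subseteq F$, then
$$W_{F'}\subseteq W':=W(\mathcal V',F'),\tag{1}$$
because the preimage of $W'$ in $\mathbb R^F$ has both defining properties.

**Lemma 3.**

(a) *$V$ does not contain $2^r$ points with pairwise distances at least $2^{-2\kappa}$ modulo $\mathbb Z^n$.*

(b) *$W$ is spanned by integer vectors, $\dim W<r$, and every point of $W$ is within $r\varepsilon$ of $V_F+\mathbb Z^F$.*

(c) *The image of $\{\theta\in W:|\theta|_\infty\le2^{-2\kappa}\}$ in the torus $W/(W\cap\mathbb Z^F)$ has normalized Haar measure at least $2^{-r^2}$.*

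*Proof.* Take $j\le2r$ vectors of norm at most $2^{\kappa^3}$. Their combinations with coefficients in $[0,1)$ split into at most $2^{2\kappa^3j}$ sets of diameter less than $2^{-2\kappa}$, by subdividing each coefficient range. For the vectors of $\mathcal V$ this gives (a).

Construct $W$ starting from $W_0=V_F$. While there is an integer vector $z^j=w^j+e^j\notin W_{j-1}$ with $w^j\in W_{j-1}$ and $|e^j|_\infty\le\varepsilon$, adjoin it to obtain $W_j$. Modulo $W_j\cap\mathbb Z^F$, each point of $W_j$ has the form
$$w+\lambda z^j=(w+\lambda w^j)+\lambda e^j,\qquad w\in W_{j-1},\ \lambda\in[0,1).$$
By induction it is congruent to a combination of $\mathcal V_F$ and $e^1,\dots,e^j$ with coefficients in $[0,1)$.

Suppose that the dimension reaches $r$. Halving the subset sums of a basis of $W_j\cap\mathbb Z^F$ gives $2^r$ points with pairwise distances $1/2$ modulo $\mathbb Z^F$. Each is within $r\varepsilon$ of $V_F+\mathbb Z^F$, contradicting (a). This proves (b). The subdivision above now covers the torus by at most $2^{4r\kappa^3}\le2^{r^2}$ translates of the set in (c). ∎

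We use (a) through a subset-sum argument of the kind familiar from Chang's work on dissociated sets [12]. There are no $\theta^1,\dots,\theta^r\in V$ and items $k_1,\dots,k_r$ with
$$\langle\theta^j_{k_j}\rangle-\sum_{l<j}\langle\theta^l_{k_j}\rangle\ge\frac1{16r}\qquad\text{for all }j.\tag{2}$$
Otherwise, any two subset sums would be $1/(16r)$ apart modulo one at $k_j$, where $j$ is the last index at which the subsets differ. By reversing the order, the same holds with $l>j$ in (2).

Call $(y,F,\mathcal V)$ *admissible* if the following conditions hold.

1. The point $y\in[0,1]^n$ is integer outside $F$, and $zy_F\in\mathbb Z$ for all $z\in W\cap\mathbb Z^F$.
2. There is a *reserve* $B\subseteq F$ with $|B|\le4r^2s$ such that $y_k=1/2$ for all but at most $r$ items of $B$.
3. Every $\theta\in W$ is within $\varepsilon$ of $W\cap\mathbb Z^F$, or has $\langle\theta_k\rangle>\varepsilon^2$ for at least $s$ items of $B$.

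The *polytope* of the triple is
$$X=\{x\in[0,1]^n:\ x=y\text{ outside }F,\ (x-y)_F\perp W\}.$$

**Lemma 4.** *Let $(y,F,\mathcal V)$ be admissible, and let $x\in X$ satisfy $|x-y|_2\le r^{27}$. Let a list $\mathcal V'\supseteq\mathcal V$ and at most $2^{3\kappa}$ test vectors in $\mathbb R^n$ be given. Then there is an admissible $(y',F',\mathcal V')$ with polytope $X'\subseteq X$ such that*

- *$F'\subseteq\{k\in F:0<x_k<1\}$, and $y'$ agrees with $x$ wherever $x$ is integer;*
- *$|c(y'-x)|\le r^{15}|c|_*$ for every test vector $c$.*

*Proof.* Add an Auerbach basis of $(W,|\cdot|_\infty)$ to the tests. We first build a new reserve outside $B$, and then use $B$ to restore the equations of $X$.

Give item $k$ the weight $\omega_k=\min\{x_k,1-x_k\}$. To *fix* a set of items, replace each $x_k$ independently by a random element of $\{0,1\}$ with mean $x_k$. To *promote* the set, use instead the two values $1/2$ and the integer nearest to $x_k$. The value $1/2$ then has probability $2\omega_k$. In both cases the variance is at most $\omega_k$.

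Suppose the set has weight at most $2r^2s$. By the inequalities of Hoeffding and Bernstein, with probability at least $0.9$ every test $c$ changes by at most $r^2|c|_*$. We always choose such an outcome.

*Step 1: fixing.* Let $F_1$ consist initially of the items of $F\setminus B$ that are fractional in $x$. Call $\theta\in V'=\operatorname{span}\mathcal V'$ *large* if $\langle\theta_k\rangle\ge1/4$ for some $k\in F_1$, and put
$$D(\theta)=\{k\in F_1:\langle\theta_k\rangle>1/(8r)\}.$$
While some large $\theta$ has $D(\theta)$ of weight at most $2r^2s$, fix $D(\theta)$ and delete it from $F_1$. The item witnessing largeness in a round has survived all earlier rounds. Thus $r$ rounds would give (2), and the process stops sooner.

*Step 2: promoting.* Keep $F_1$ unchanged from now on, and start with $B'=\emptyset$. While some large $\theta$ has fewer than $s$ items in $B'$ with $\langle\theta_k\rangle>2r\varepsilon$, promote a set of previously unpromoted items of $D(\theta)$ with weight in $[rs,rs+1/2]$. By Step 1, such a set exists in each of the first $r$ rounds. By Chebyshev's inequality we may also require that between $rs$ and $4rs$ items receive the value $1/2$. Add those items to $B'$.

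Suppose there are $r$ rounds, with vectors $\theta^1,\dots,\theta^r$. Each $\theta^l$ with $l>j$ has $\langle\theta^l_k\rangle>2r\varepsilon$ on fewer than $s$ of the items added in round $j$. So one of these items, $k_j$, has $\langle\theta^l_{k_j}\rangle\le2r\varepsilon$ for all $l>j$. This gives (2) with $l>j$, which is impossible. Hence there are fewer than $r$ rounds, and $|B'|\le4r^2s$.

Let $F'$ be $F_1$ without the items that became integer. We verify condition 3 for $W'$ and $B'$. If $\theta\in W'$ is not within $\varepsilon$ of $W'\cap\mathbb Z^{F'}$, the definition of $W'$ gives an item with $\langle\theta_k\rangle>\varepsilon$. Choose a positive integer $q\le1/\varepsilon$ with $\langle q\theta_k\rangle\ge1/3$. By Lemma 3(b), $q\theta$ is within $r\varepsilon$, modulo integers, of the restriction of some $\theta'\in V'$.

This $\theta'$ is large, so at least $s$ items $j\in B'$ have $\langle\theta'_j\rangle>2r\varepsilon$. These items satisfy $\langle q\theta_j\rangle>\varepsilon$, and hence $\langle\theta_j\rangle>\varepsilon^2$.

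*Step 3: integrality.* Write a basis of $W'\cap\mathbb Z^{F'}$ as the rows of a matrix, and choose a nonsingular square submatrix of full rank. Change the corresponding coordinates, of which there are fewer than $r$, so that all rows take integer values. Then reduce these coordinates modulo one. This establishes conditions 1 and 2 on $F'$.

The total change $d^0$ made in Steps 1–3 vanishes on $B$. It satisfies $|cd^0|\le3r^3|c|_*$ for all tests.

*Step 4: restoring the equations.* Let $B_0=\{k\in B:1/4\le x_k\le3/4\}$. Then $|B\setminus B_0|\le16r^{54}+r\le s/2$. For $\theta\in W$ we have
$$|\theta d^0|\le3r^4\sqrt s\,|\theta|_\infty,\qquad|\theta_{B_0}|_1\ge s\varepsilon^2|\theta|_\infty .$$
The first bound comes from the Auerbach basis. The second is condition 3 after scaling to $|\theta|_\infty=1/2$.

By Hahn–Banach, there is a vector $d^1$ supported on $B_0$ with $d^0+d^1\perp W$ and $|d^1|_\infty\le3r^{12}/\sqrt s\le1/8$. The bound on $|B|$ gives $|cd^1|\le12r^{14}|c|_*$.

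Round the coordinates of $x+d^1$ in $B$ independently to $\{0,1\}$, preserving their means. Call this change $d^2$ and put $y'=x+d^0+d^1+d^2$. We estimate the probability that $d^2\perp W$ by Fourier inversion, following the method of [13, 14].

For $z\in W\cap\mathbb Z^F$, the number $zd^2=z(y'-x)_F$ is an integer, by condition 1, Step 3 and (1). Thus $\theta\mapsto e^{2\pi\mathrm i\theta d^2}$ is a character of the torus, and
$$\Pr[d^2\perp W]=\int_{W/(W\cap\mathbb Z^F)}\varphi(\theta)\,d\theta,\qquad\varphi(\theta)=\mathbb E\,e^{2\pi\mathrm i\theta d^2}.$$
Let $v_k$ be the variance of $d^2_k$. Condition 3 leaves two cases.

1. At least $s/2$ items of $B_0$ have $\langle\theta_k\rangle>\varepsilon^2$. Each contributes a factor of squared modulus $1-4v_k\sin^2(\pi\theta_k)\le1-\varepsilon^4$. Hence $|\varphi(\theta)|\le e^{-s\varepsilon^4/4}\le e^{-2r^2}$.
2. There is a representative with $|\theta|_\infty\le\varepsilon$. Since $\mathbb E|d^2_k|^3\le v_k$, Taylor expansion gives $\varphi(\theta)=\exp(-q(1+O(\varepsilon)))$, with $q=2\pi^2\sum_kv_k\theta_k^2$ and a complex error term. If $q\le4r^2$, the argument of $\varphi(\theta)$ is $O(r^{-2})$, so its real part is positive. Otherwise $|\varphi(\theta)|\le e^{-2r^2}$.

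On the set in Lemma 3(c) we have $|\theta d^2|\le2^{-\kappa}$, so $\operatorname{Re}\varphi\ge1/2$. Therefore
$$\Pr[d^2\perp W]\ge2^{-r^2-1}-e^{-2r^2}\ge2^{-r^2-2}.$$
By Hoeffding's inequality, each test satisfies $|cd^2|\le r|c_B|_2\le2r^2|c|_*$ except with probability $2e^{-2r^2}$. Some outcome therefore has $d^2\perp W$ and passes all tests. For this outcome $y'\in X$, and (1) gives $X'\subseteq X$. Finally, $3r^3+12r^{14}+2r^2\le r^{15}$. ∎

### 3.2 Gaussian Depth

Fix a matrix $A\in[-1,1]^{L\times n}$ with $1\le L\le S$, to be chosen in Section 3.4. Define
$$\Psi x=(Ax/r^{48},\ x/r^{26})\in\mathbb R^L\times\mathbb R^n.$$
For $\xi=(\xi^1,\xi^2)$ in this space, let $\|\xi\|=|\xi^1|_1+|\xi^2|_2$.

Let $\gamma$ denote standard Gaussian measure. For a closed convex set $E$, let $Z_\delta(E)$ be the set of points that lie in no open half-space $H$ with $\gamma(E\cap H)<\delta$. This is a depth region in the sense of Tukey [15]. It is a compact convex subset of $E$, and its points have Euclidean norm at most $\sqrt{2\ln(1/\delta)}$. Every closed half-space that meets it contains a part of $E$ of measure at least $\delta$.

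We use these regions on weighted *blocks* of coordinates, sampled at geometric rates as in norm sketching [16]. For $\ell=0,\dots,\kappa$, let $J_\ell\subseteq[L]$ contain each index independently with probability $2^{-\ell}$. Each pair $\beta=(\ell,J)$ with $\emptyset\ne J\subseteq[L]$ is a block, with coordinate set $J$ and weight $w_\beta=2^\ell\Pr[J_\ell=J]$. One further block consists of the last $n$ coordinates and has weight 1.

A *configuration of depth $\delta$* gives each block a closed convex set $E_\beta$ in its coordinate subspace and a point $u_\beta\in Z_\delta(E_\beta)$. Put $Z_\beta=Z_{\delta2^{-3\kappa}}(E_\beta)$ and
$$h_\beta(\xi)=\max_{u\in Z_\beta}\xi(u-u_\beta),\qquad h(\xi)=\sum_\beta w_\beta h_\beta(\xi),\qquad g(\xi)=\sum_\beta w_\beta\sup_{u\in E_\beta}\xi(u-u_\beta).$$
Blocks of weight zero are omitted. We have $0\le h\le g$.

To *prune* by $\xi$, add the inequality $\xi(u-u_\beta)\le h_\beta(\xi)$ to every $E_\beta$. The new function $g'$ then satisfies $g'\le g$ and $g'(\xi)\le h(\xi)$.

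**Lemma 5.** *Consider a configuration of depth $\delta\ge2^{-13\kappa^2}$.*

(a) *Pruning simultaneously by at most $2^\kappa$ vectors removes measure at most $\delta/2$ from each $E_\beta$. In particular, it leaves a configuration of depth $\delta/2$.*

(b) *$h(\xi)\ge2^{-14\kappa^2}\|\xi\|$ for all $\xi$.*

(c) *There are at most $\kappa^4$ vectors in $\mathbb Z^n$ with entries bounded by $2^{\kappa^3}$, called the thin directions, with the following property. For every $\xi$ there is a $\bar\xi$ with $\|\bar\xi\|\le r^3h(\xi)$ such that*
$$|(\xi-\bar\xi)\Psi d|\le h(\xi)/2$$
*for all $d\in[-1,1]^n$ orthogonal to the thin directions.*

*Proof.* (a) A block has dimension at most $2^\kappa$, and $Z_\beta\ne\emptyset$. By compactness and Helly's theorem, a closed half-space missing $Z_\beta$ is covered by at most $2^\kappa$ of the open half-spaces in the definition of $Z_\beta$. Passing to the limit, each pruning inequality removes measure at most $2^{-2\kappa}\delta$. Now sum over the vectors.

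(b) By (a), the slab $0\le\xi(u-u_\beta)\le h_\beta(\xi)$ has measure at least $\delta/2$. The one-dimensional Gaussian density is at most 1, so $h_\beta(\xi)\ge(\delta/2)|\xi_\beta|_2$. Apply this to the block $(0,[L])$ and to the last block, and use $|\xi^1|_2\ge2^{-\kappa}|\xi^1|_1$.

(c) Let $m=\kappa^4$. We first find a subspace $U$ of dimension less than $m$ such that every $\xi$ with $h(\xi)\le1$ has $\|\cdot\|$-distance at most $r^3$ from $U$. This is trivial if $L+n<m$. Otherwise we use a determinant argument in the spirit of Mityagin and Henkin [17].

Choose $\xi_1,\dots,\xi_m$ in the compact set $\{h\le1\}$, and functionals $f_1,\dots,f_m$ of dual norm at most 1, so that $G=(f_i(\xi_j))$ has the largest absolute determinant. The set has nonempty interior, so $G$ is invertible. Let $1/\alpha=|(G^{-1})_{ji}|$ be the largest absolute entry of $G^{-1}$, and let $U$ be spanned by the $\xi_l$ with $l\ne j$.

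Given $\xi$ with $h(\xi)\le1$, choose $\xi_U\in U$ that agrees with $\xi$ under all $f_l$, $l\ne i$. Replacing $\xi_j$ by $\xi$ and $f_i$ by any functional $f$ multiplies $|\det G|$ by $|f(\xi-\xi_U)|/\alpha$. Maximality gives $\|\xi-\xi_U\|\le\alpha$. Moreover, the bound on the entries of $G^{-1}$ gives
$$\Big\|\sum_lt_l\xi_l\Big\|\ge\alpha|t|_2/m^2\qquad\text{for all }t\in\mathbb R^m.\tag{3}$$

It remains to bound $\alpha$. Consider the random map
$$\Phi\xi=\big((2^\ell\xi^1_{J_\ell})_{\ell=0}^\kappa,\ \xi^2\big).$$
Fix $\xi$. Since $1+\ln L\le\kappa$, there is a $q\in[L]$ such that $q$ entries of $\xi^1$ have absolute value at least $|\xi^1|_1/(q\kappa)$. If $q\le\kappa^6$, consider level $0$, which contains them all. Otherwise consider the level with $2^\ell\le q/\kappa^6<2^{\ell+1}$, which misses them all with probability at most $e^{-\kappa^6}$. In both cases
$$|\Phi\xi|_2\ge\|\xi\|/(4\kappa^7)$$
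except with probability $e^{-\kappa^6}$.

We always have $|\Phi\xi|_2\le2^{\kappa+1}\|\xi\|$. The unit sphere of the span of the $\xi_l$ has a $2^{-2\kappa}$-net of size at most $2^{3\kappa^5}$. Hence, with probability at least $3/4$,
$$|\Phi\xi|_2\ge\|\xi\|/\kappa^8\quad\text{on this span}.\tag{4}$$

Put $\sigma_\beta=\sum_lh_\beta(\xi_l)$. Add these numbers over the sampled blocks, with factor $2^\ell$ at level $\ell$ and factor 1 for the last block. The expectation of this sum is $\sum_lh(\xi_l)\le m$. By Markov's inequality, we can fix a sample for which the sum is at most $2m$ and (4) holds.

In each block, consider the event that
$$\xi_l(u-u_\beta)\le h_\beta(\xi_l)\ \text{ for all }l,\qquad\sum_l\xi_l(u-u_\beta)\ge0 .$$
By (a) it has measure at least $\delta/2$, and it implies $|\xi_l(u-u_\beta)|\le\sigma_\beta$ for all $l$. Let $u$ be standard Gaussian on the product of the sampled blocks. Then the vector $((\Phi\xi_l)u)_{l\in[m]}$ lies in a fixed cube of side $4m$ with probability at least $(\delta/2)^{\kappa+2}\ge2^{-m}$.

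By (3) and (4), this vector has standard deviation at least $\alpha/(m^2\kappa^8)$ in every direction. Bounding its density gives $(4m^3\kappa^8/\alpha)^m\ge2^{-m}$. Thus $\alpha\le8\kappa^{20}\le r^3$.

To define the thin directions, take an Auerbach basis of $(\Psi^{\mathsf T}U,|\cdot|_\infty)$, multiply it by $2^{\kappa^3}$, and round. By homogeneity assume $h(\xi)=1$, and put $\bar\xi=\xi-\xi_U$. Part (b) gives $|\Psi^{\mathsf T}\xi_U|_\infty\le\|\xi_U\|\le2^{15\kappa^2}$. For $d$ as in the statement,
$$|\xi_U\Psi d|\le m\,2^{15\kappa^2}\,n\,2^{-\kappa^3}\le1/2.\qquad∎$$

### 3.3 Deciding a Polyhedron

For $0\le t\le T:=4\kappa$, let
$$\delta_t=2^{-3\kappa(t+1)}\ge2^{-13\kappa^2},\qquad\lambda_t=3(T-t)+1.$$
A *state at time $t$* consists of

- a configuration of depth $\delta_t$;
- an admissible $(y,F,\mathcal V)$, where $\mathcal V$ contains the thin directions of the configuration and $|\mathcal V|\le(t+1)(\kappa^4+1)$;
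- a set $\mathcal L$ of at most $(t+1)S$ vectors $\xi$ with $g(\xi)<\infty$.

Its *region* is
$$R=\{x\in X:\ \xi\Psi(x-y)\le\lambda_tg(\xi)\text{ for all }\xi\in\mathcal L\}.$$
The region contains $y$, so it is never empty.

**Lemma 6.** *Let a state at time $t<T$ be given, and let $Q$ be defined by at most $S$ inequalities $ax\le a_0$ with integer data. There is a state at time $t+1$ with region $R'\subseteq R$ such that either $R'\subseteq Q$, or one of these inequalities has $ax\ge a_0+1$ throughout $R'$.*

*Proof.* Write $\lambda=\lambda_t$. In both cases below we choose a new configuration, a set $\mathcal L'\supseteq\mathcal L$, and points $\hat y,x\in X$ with $|x-\hat y|_1\le r^{44}$. We add the new thin directions to $\mathcal V$ and apply Lemma 4 to $x$. The tests include $A^{\mathsf T}\bar\xi^1$ and $\bar\xi^2$ for all $\xi\in\mathcal L'$. Here $\bar\xi$, $h$ and $g$ always refer to the old configuration.

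Both points lie in the unit cube, so $|x-\hat y|_2\le r^{22}$. Lemma 4 gives
$$|\bar\xi\Psi(y'-\hat y)|\le\frac{r^{44}+r^{43}}{r^{48}}|\bar\xi^1|_1+\frac{r^{22}+r^{15}}{r^{26}}|\bar\xi^2|_2\le\frac{h(\xi)}2 .$$
Since $y',\hat y\in X$, their difference is orthogonal to the old thin directions. Hence Lemma 5(c) gives
$$|\xi\Psi(y'-\hat y)|\le h(\xi)\qquad\text{for all }\xi\in\mathcal L'.\tag{5}$$

Let $\mathcal Z=(\lambda-1)\sum_\beta w_\beta(Z_\beta-u_\beta)$, where the sum is a Minkowski sum. Its support function is $(\lambda-1)h$.

*Case 1: every $\hat y\in X$ with $\Psi(\hat y-y)\in\mathcal Z$ lies in $Q$.* For each inequality of $Q$ that is violated somewhere in $X$, separation of disjoint convex sets gives a vector $\xi\ne0$ with
$$\xi\Psi(x'-y)\ge(\lambda-1)h(\xi)\qquad\text{whenever }x'\in X,\ ax'>a_0.\tag{6}$$
Add these vectors to $\mathcal L$ and prune by them. By Lemma 5(a), the new configuration has depth $\delta_{t+1}$. Take $x=\hat y=y$.

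For $x'\in R'$ and $\xi\in\mathcal L'$, (5) gives
$$\xi\Psi(x'-y)\le(\lambda-3)g'(\xi)+h(\xi).$$
For an old vector this is at most $\lambda g(\xi)$, so $R'\subseteq R$. For a new vector it is at most $(\lambda-2)h(\xi)$. Since $h(\xi)>0$ by Lemma 5(b), (6) shows that $R'\subseteq Q$.

*Case 2: some $\hat y\in X$ with $\Psi(\hat y-y)\in\mathcal Z$ has $a\hat y>a_0$ for an inequality of $Q$.* Write
$$\Psi(\hat y-y)=(\lambda-1)\sum_\beta w_\beta(u'_\beta-u_\beta),\qquad u'_\beta\in Z_\beta .$$
Keep $\mathcal L$ and the sets $E_\beta$, and replace $u_\beta$ by $u'_\beta$. This configuration has depth $\delta_{t+1}$. For $\xi\in\mathcal L$ we have $\xi\Psi(\hat y-y)=(\lambda-1)(g(\xi)-g'(\xi))$. In the last block both points have Euclidean norm at most $5\kappa$, so $|\hat y-y|_2\le120\kappa^2r^{26}$.

Let $x$ maximize $ax$ over the points of $X$ with $|x-\hat y|_1\le r^{44}$. Then $|x-y|_2\le r^{27}$, as Lemma 4 requires. By linear programming duality, $a=\nu+e$, where $\nu$ is an outer normal of $X$ at $x$ and $e(x-\hat y)=r^{44}|e|_\infty$. When applying Lemma 4, include $e$ among the tests. If $e\ne0$, also add a nearest integer vector to $ne/|e|_\infty$ to the list.

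For $x'\in R'$ and $\xi\in\mathcal L$, (5) gives
$$\xi\Psi(x'-y)\le(\lambda-3)g'(\xi)+h(\xi)+(\lambda-1)\big(g(\xi)-g'(\xi)\big)\le\lambda g(\xi).$$
Thus $R'\subseteq R$.

Now let $x'\in X'$. One can move from $x$ both ways within $X$ along any direction that is supported on the fractional items of $x$ and orthogonal to $W$. Therefore $\nu$ annihilates all such directions. It follows that $\nu(x'-x)=0$ and $\nu_{F'}\in W_{F'}$. We also have $\nu(x-\hat y)\ge0$.

The additional test gives $|e(y'-x)|\le r^{43}|e|_\infty$. The additional list vector is orthogonal to $x'-y'$, which gives $|e(x'-y')|\le|e|_\infty$. Altogether,
$$ax'\ge a\hat y+(r^{44}-r^{43}-1)|e|_\infty>a_0+|e|_\infty/\varepsilon .$$
If $|e|_\infty\ge\varepsilon$, we are done. Otherwise the integer vector $a_{F'}$ is within $\varepsilon$ of $\nu_{F'}\in W'$, so it belongs to $W'$. Then $ax'=ay'$ is an integer, and again $ax'\ge a_0+1$. ∎

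### 3.4 Searching the Tree

*Proof of Theorem 1.* We prove the bound $2s=2\kappa^{560}$. If $n<2s$, or if $\min\{p,n-p\}<s$ in the case of Selection, then $P$ has $\ell_1$-diameter at most $2s$. Every point of $\mathcal X$ lies in a leaf, so the claim follows.

Otherwise there is a point $y^0\in P$ with $|y^0-x^*|_1\le s$ whose first $s$ coordinates equal $1/2$. Take the list $\{\mathbf 1\}$ for Selection and the empty list for the cube, and let $F=[n]$. Then $W$ is $\mathbb R\mathbf 1$ or $\{0\}$, respectively. The triple is admissible with reserve $[s]$, and its polytope is $P$.

For each leaf $v$ with $P\cap Q_v\ne\emptyset$, let $d_v$ be the $\ell_1$-distance from $x^*$ to $P\cap Q_v$. By duality there is an $A_v\in[-1,1]^n$ with $A_v(x-x^*)\ge d_v$ on $P\cap Q_v$. These vectors are the rows of $A$.

In every block, let $u_\beta=0$ and $E_\beta=\{u:u\le\kappa\mathbf 1\}$. This configuration has depth $\delta_0$, because $1/2-2^\kappa e^{-\kappa^2/2}\ge\delta_0$. Let $\mathcal L$ consist of the first $L$ unit vectors, each of which has $g(\xi)=\kappa(\kappa+1)$. Apply Lemma 4 to $x=y^0$, adding the thin directions and testing the rows of $A$. This gives a state at time 0. Its region lies in $P$, and on this region
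$$A_v(x-x^*)\le s+r^{43}+r^{48}\lambda_0\kappa(\kappa+1)\le2s\qquad\text{for all }v.\tag{7}$$

The tree partitions $\mathbb R^n$ into $2S-1$ possibly empty *cells*. These are the leaf polyhedra and, for each inner node $v$, the slab $Q_v\cap\{a_0<ax<a_0+1\}$. We use the usual separator argument for trees, as in [18].

Suppose that $M\ge12$ cells meet the current region. Choose a deepest node $v$ such that $Q_v$ contains at least $M/3$ of them. Each child contains fewer than $M/3$, so $Q_v$ contains at most $2M/3+1\le3M/4$. Apply Lemma 6 to $Q_v$. The new region is inside $Q_v$ or disjoint from it, and so meets at most $3M/4$ cells.

Once fewer than 12 cells remain, apply Lemma 6 to the half-space $ax\le a_0$ of each remaining slab. Either outcome excludes that slab. In total we use at most $\log_{4/3}(2S)+12\le T$ steps.

The final region is nonempty and meets no slab, so it meets $P\cap Q_v$ for some leaf $v$. By (7), $d_v\le2s$. ∎

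## 4 Hard Instances for Selection

As in the experiments of [1], let $n$ be even and $p=n/2$. Call a family of instances *exponentially hard* if every tree that closes at least half of the gap has $2^{n^{\Omega(1)}}$ leaves. By Corollary 2, a gap of $\Omega(C\sqrt n)$ is sufficient.

### 4.1 Instances Generated by MRO

Call a starting instance *balanced* if all scenario sums $\sum_k\tilde c^i_k$ are equal and all item sums $\sum_i\tilde c^i_k$ are equal.

**Theorem 7.** *Let $N\ge n$ be even, and let the starting instance be balanced with costs in $[b,C-b]$. For large $n$, every optimal solution of MRO has gap $\Omega(b\sqrt n)$. For fixed $b/C$, these instances are exponentially hard.*

*Proof.* Since $\mathrm{LP}\le\mu$ for every feasible solution of MRO, it suffices to find one with $\mathrm{OPT}\ge\mu+\Omega(b\sqrt n)$. For $j\in[N/2]$, draw $\zeta^j$ independently and uniformly from the vectors in $\{-b,b\}^n$ with sum zero. Set
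$$c^{2j-1}=\tilde c^{2j-1}+\zeta^j,\qquad c^{2j}=\tilde c^{2j}-\zeta^j.$$

Fix $x\in\mathcal X$. If its robust value is at most $\mu+\Delta$, then each $\zeta^jx$ lies in a prescribed interval of length
$$\ell_j=2\mu+2\Delta-\tilde c^{2j-1}x-\tilde c^{2j}x\ge0.$$
By balance, the $\ell_j$ have mean $2\Delta$. The variable $\zeta^jx$ is an affine image of a hypergeometric variable, with spacing $2b$ and point probabilities at most $K_1/\sqrt n$ for an absolute constant $K_1$. By the inequality of arithmetic and geometric means, the event has probability at most
$$\big(K_1(\Delta/b+1)/\sqrt n\big)^{N/2}.$$
For $\Delta=b\sqrt n/(10K_1)$ and large $n$, this is at most $5^{-n/2}$. A union bound over the fewer than $2^n$ solutions completes the proof. ∎

### 4.2 Uniformly Sampled Instances

The baseline generator in [1] takes $N=n$ and samples all costs independently and uniformly from $\{0,\dots,100\}$.

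**Theorem 8.** *With probability tending to one, these instances have gap $\Omega(\sqrt n)$ and are exponentially hard.*

The proof is given in Appendix A.

### 4.3 Explicit Instances

Let $n$ be a power of two, and let $H_1,\dots,H_{n-1}$ be the nonconstant rows of the Sylvester–Hadamard matrix. Take the $2n-2$ binary scenarios $(\mathbf 1\pm H_i)/2$.

The point $\mathbf 1/2$ has robust value $n/4$. For $x\in\mathcal X$, Parseval's identity gives $\sum_i(H_i(2x-\mathbf 1))^2=n^2$, so some scenario costs at least $n/4+\sqrt n/4$. These instances are therefore exponentially hard, although their gap has a two-line proof.

## 5 Conclusions

The robust objective value was introduced as a proxy for hardness. For Selection, we have shown that it certifies hardness: whenever it exceeds the LP bound by $Cn^{\Omega(1)}$, every branch-and-cut proof with split disjunctions and split cuts is exponentially large. No information about how the instance was produced is needed.

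The result is asymptotic. We have not optimized the exponent 560, and the bounds say nothing numerically at the sizes tested in [1]. They also do not explain the observed ratio between the solution times of generated and sampled instances. The model excludes semidefinite bounds, symmetry reductions and the reuse of learned disjunctive constraints.

Two questions remain open. The first is whether Theorem 1 holds with distance $O(\log S)$. The second is which other polytopes, such as those of spanning trees or assignments, satisfy a similar bound.

## Appendix A: The Gap of Uniformly Sampled Instances

*Proof of Theorem 8.* We show that the optimal dual solution is spread over linearly many scenarios, and that no integer solution is nearly tight in that many.

Let $G=(c^i_k-50)_{i,k}$ and $f(w)=\max_{x\in P}(-wx)$. The function $f$ is sublinear and $\sqrt n$-Lipschitz. Let $\lambda$ minimize $f(G^{\mathsf T}\lambda)$ over all probability vectors. By the minimax theorem,
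$$\sum_i\lambda_ic^ix\ge\mathrm{LP}\qquad\text{for all }x\in P.\tag{8}$$
A square matrix with independent, centered, bounded entries has operator norm $O(\sqrt n)$ with high probability [19]. On this event, $\xi\mapsto f(G^{\mathsf T}\xi)$ is $O(n)$-Lipschitz. Comparison with the uniform vector gives $f(G^{\mathsf T}\lambda)\le O(\sqrt n)$.

For a fixed Euclidean unit vector $\xi$, put $w=G^{\mathsf T}\xi$. Choosing one item from each pair gives
$$f(w)\ge\sum_{j\le n/2}\max\{-w_{2j-1},-w_{2j}\}.$$
The terms are independent and uniformly subgaussian. Their mean $\mathbb E|w_1-w_2|/2$ is $\Omega(1)$, since $w_1-w_2$ has constant variance and bounded fourth moment. Thus $f(w)=\Omega(n)$ with probability $1-e^{-\Omega(n)}$.

The unit vectors with at most $\alpha n$ nonzero entries have nets of any fixed mesh and of size $e^{O(\alpha\ln(1/\alpha))n}$. For a small constant $\alpha$, it follows that with high probability $f(G^{\mathsf T}\xi)\ge\Omega(n)|\xi|_2$ for all $\xi$ with at most $\alpha n$ nonzero entries.

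Write $\lambda=\lambda'+\lambda''$, where $\lambda'$ contains the entries larger than $1/(\alpha n)$. Then $|\lambda''|_2\le(\alpha n)^{-1/2}$, and
$$\Omega(n)|\lambda'|_2\le f(G^{\mathsf T}\lambda')\le f(G^{\mathsf T}\lambda)+O(n)|\lambda''|_2\le O(\sqrt n).$$
Hence $|\lambda|_2=O(n^{-1/2})$. The entries of size at least $1/(2n)$ have total mass at least $1/2$. By Cauchy–Schwarz, there are at least $2\eta n$ of them, for a constant $\eta>0$.

Suppose that $x\in\mathcal X$ has robust value $\tau\le\mathrm{LP}+\Delta$. By (8), $\sum_i\lambda_i(\tau-c^ix)\le\Delta$, and all terms are nonnegative. Thus at least $\eta n$ scenarios have $c^ix\in[\tau-2\Delta/\eta,\tau]$.

For fixed $x$, the values $c^ix$ are independent integers with point probabilities $O(n^{-1/2})$. Take a union bound over $x$, the set of scenarios and the integer $\tau$. The probability that such a choice exists is at most
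$$4^n(50n+1)\Big(O\big((\Delta/\eta+1)/\sqrt n\big)\Big)^{\lceil\eta n\rceil}.$$
This tends to zero when $\Delta$ is a sufficiently small constant multiple of $\sqrt n$. Corollary 2 completes the proof. ∎
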